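# Minimax Model Averaging of Marginal Regressions in Ultra-High Dimensional Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Averaging MArginal Regression (MAMAR) forecasts a time series by a weighted sum of one-dimensional regressions, and has been used as an approximation of unknown quality. We determine its accuracy when $p$ standardised predictors follow a Gaussian factor model with $r$ weakly dependent factors, dispersed random loadings and independent idiosyncratic errors. First, the best weighted sum converges to the regression of the response on the true factors, including all interactions, for every square integrable regression function. Second, for bounded regression functions of Gaussian Sobolev smoothness $\gamma$, with $2\gamma+r\ge4$, a suitably tuned MAMAR forecast built from $n$ observations has excess risk of order

$$\big\{(\log n)^{r/2}/n\big\}^{2\gamma/(2\gamma+r)}+(\log p)^{-\gamma}.$$

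Third, this rate is minimax among all linear combinations of forecasts that each use a bounded number of predictors. Its first term is the minimax rate of an oracle who observes the factors. Hence, when $\log p\asymp n^{\delta_0}$, combining such forecasts attains the oracle rate if and only if $\delta_0\ge2/(2\gamma+r)$.

*Keywords*: Bombieri's inequality, factor model, forecast combination, MAMAR, minimax rate, ultra-high dimensional time series.

# 1 Introduction

Suppose that a stationary series $Y_t$, $t=1,\ldots,n$, is to be forecast from predictors $Z_t=(Z_{t1},\ldots,Z_{tp})^\intercal$ that are observed before $Y_t$. For large $p$, multivariate smoothing is not feasible, but each marginal regression $m_k(z)=\mathsf E(Y_t|Z_{tk}=z)$ is easy to estimate. Li, Linton and Lu (2015) therefore proposed the MAMAR approximation

$$\mathsf E(Y_t|Z_t)\approx w_0+\sum_{k=1}^p w_km_k(Z_{tk}).\tag{1.1}$$

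Chen, Li, Linton and Lu (2018) carried it to the ultra-high dimensional case $\log p=O(n^{\delta_0})$, by first screening the predictors or replacing them with principal components. Peng, Lu and Ge (forthcoming) treat exponential family responses.

The theory in these papers concerns the selection of candidates and the estimation of weights. It leaves open how far apart the two sides of (1.1) are. Likewise, the optimality results of Hansen (2007) and Ando and Li (2014) compare a model average with the best average of the same candidates. Behind this gap lies an old question: what is lost by combining forecasts instead of combining information? It has been studied mainly for linear forecasts (Bates and Granger, 1969; Chan, Stock and Watson, 1999; Huang and Lee, 2010). Nonlinear methods that combine information through estimated factors are better understood (Fan, Xue and Yao, 2017), and can reach nearly the oracle rate with polynomially many predictors (Fan and Gu, 2024). We know of no corresponding rate for (1.1).

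We answer the question in a Gaussian factor model. Here $Y_t=m(f_t)+\varepsilon_t$ with an unknown function $m$ of $r$ latent factors. The predictors are standardised, their loadings are random and dispersed, and their idiosyncratic errors are independent across series and time. There are three results.

Theorem 1 bounds the error of (1.1) from above and below for every square integrable $m$. Although the right side of (1.1) is additive and has one free parameter per predictor, it recovers all Hermite components of $m$, including interactions, up to a degree of order $\log p$. No additive forecast goes further in order.

Theorem 2 gives closed-form weights with which estimated marginal regressions satisfy the risk bound of a series estimator computed on the true factors. This is delicate, because the weights may have total size exponential in a power of $n$, while each candidate has an estimation error that is only polynomially small. We arrange that the idiosyncratic part of these errors averages out over the cross-section.

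Theorem 3 gives the minimax rate displayed in the abstract, for bounded $m$ of smoothness $\gamma$ with $2\gamma+r\geq4$. Candidates with any fixed number of predictors, as in the complete subset regressions of Elliott, Gargano and Timmermann (2013), cannot improve on it. Ultra-high dimension, usually an obstacle to be removed, is here necessary and sufficient for the oracle rate.

Several ingredients are borrowed. Reconstruction of a function from one-dimensional projections goes back to tomography (Logan and Shepp, 1975), where the profile along each direction may be chosen freely. In (1.1) the profiles are dictated by $m$, and we handle this with the product inequality of Beauzamy, Bombieri, Enflo and Montgomery (1990). Sampling from an integral representation is standard for random features (Bach, 2017). Our weights draw on split-sample instruments (Angrist and Krueger, 1995) and diversified projections (Fan and Liao, 2022). The logarithmic rate resembles that of Gaussian deconvolution (Fan, 1991), and its lower bound adapts the low-degree likelihood ratio (Kunisky, Wein and Bandeira, 2019).

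Section 2 describes the model and the method, and Section 3 states the theorems. Section 4 treats the next-period forecast and some restricted averaging schemes, and Section 5 closes with limitations. The appendices prove the theorems.

# 2 Semiparametric model averaging

## 2.1 *The model*

We consider

$$Y_t=m(f_t)+\varepsilon_t,\qquad Z_{tk}=b_k^\intercal f_t+\sigma_ku_{tk},\qquad \sigma_k^2=1-|b_k|^2,\tag{2.1}$$

where $f_t\sim\mathsf N(0,I_r)$, $u_{tk}\sim\mathsf N(0,1)$, $\mathsf E(\varepsilon_t|f_t)=0$ and $|\cdot|$ is the Euclidean norm. Only $(Y_t,Z_t)$ is observed. The marginal regressions $m_k$ are defined conditionally on the loadings.

The excess risk of a forecast rule $U:\mathbb R^p\to\mathbb R$ is

$$R(U)=\mathsf E_0\big[U(Z)-m(f)\big]^2,$$

where $\mathsf E_0$ integrates over a fresh copy $(f,Z)$ of $(f_t,Z_t)$ with the same loadings. It is the amount by which the mean squared forecast error exceeds that of $m(f)$. Let $\mathcal A_d$ be the class of rules $U(Z)=\sum_{|S|\le d}U_S(Z_S)$, where $S$ ranges over subsets of $\{1,\ldots,p\}$ and each term is square integrable. Every MAMAR forecast lies in $\mathcal A_1$.

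Let $\phi$ be the $\mathsf N(0,I_r)$ density. For functions on $\mathbb R^r$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\phi)$, and a subscript indicates another measure. Let $h_l$ be the orthonormal Hermite polynomials and $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. For a multi-index, $|\alpha|=\sum_i\alpha_i$. Put

$$g^{(l)}=\sum_{|\alpha|=l}\langle g,h_\alpha\rangle h_\alpha,\qquad \tau_K(g)=\sum_{l>K}\|g^{(l)}\|^2.$$

## 2.2 *Split-sample MAMAR method*

Let $N=\lfloor n/4\rfloor$ and take four consecutive blocks $I_1,\ldots,I_4$ of $N$ dates.

**Step one: marginal regressions.** On $I_1$, compute the Hermite series estimators (Greblicki and Pawlak, 1985)

$$\hat m_k(z)=\sum_{l=0}^K\hat c_{kl}h_l(z),\qquad \hat c_{kl}=\frac1N\sum_{t\in I_1}Y_th_l(Z_{tk}).$$

For $z\in\mathbb R^p$, write $\hat{\mathcal M}(z)=[\hat m_1(z_1),\ldots,\hat m_p(z_p)]^\intercal$.

**Step two: weights.** The best weights solve $\Lambda w=v$, where $\Lambda$ is the second moment matrix of the candidates and $v$ contains their cross moments with the response. We estimate $v$ by

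$$\hat v=\frac1N\sum_{t\in I_2}Y_t\hat{\mathcal M}(Z_t).$$

For $i=3,4$, let $\pi_i$ be the uniform distribution on unit vectors $a=(a_t)_{t\in I_i}$. Put $Z^a=\sum_{t\in I_i}a_tZ_t$ and

$$\hat\Lambda_i=\int\hat{\mathcal M}(Z^a)\hat{\mathcal M}(Z^a)^\intercal\,d\pi_i(a).$$

This is the sample second moment matrix averaged over rotations of the block. Given the candidates, its $(j,k)$ entry depends only on the $2\times2$ sample second moment matrix of series $j$ and $k$. The weights and the forecast are

$$\hat w=\big(\hat\Lambda_3\hat\Lambda_4+p^{3/2}I_p\big)^{-1}\hat\Lambda_3\hat v,\qquad \hat U(z)=\sum_{k=1}^p\hat w_k\hat m_k(z_k).\tag{2.2}$$

The inverse exists because a product of two non-negative definite matrices has non-negative eigenvalues. Formula (2.2) is the Tikhonov solution of $\Lambda w=v$, with the two factors of $\Lambda^2$ estimated on different blocks. It involves no screening, no estimated factors and no multivariate smoothing.

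# 3 The main theoretical results

## 3.1 *Approximation error of MAMAR*

We begin with conditions on the predictors.

**A1**. *The number $r$ is fixed and $f_t\sim\mathsf N(0,I_r)$. The $u_{tk}$ are independent $\mathsf N(0,1)$ variables over $t$ and $k$. The array $\{u_{tk}\}$, the loadings and the process $\{(Y_t,f_t)\}$ are mutually independent.*

**A2**. *The $b_k$ are independent draws from a fixed law $\mu$ supported in $\{|b|\le\rho\}$, where $\rho<1$. On some closed ball $\mathcal B\subset\mathbb R^r$ of positive radius, $\mu$ dominates a positive multiple of Lebesgue measure.*

**Remark 1**. The ball $\mathcal B$ may be small and need not contain the origin. The rest of $\mu$ is unrestricted within $\{|b|\le\rho\}$, so a fixed fraction of the predictors may be pure noise.

Let $\Delta_p$ be the minimum over $w\in\mathbb R^p$ of the excess risk of $\sum_kw_km_k(z_k)$.

**Theorem 1**. *Under A1 and A2, let $m\in L^2(\phi)$.*

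*(i) There is a constant $C$, depending only on $r$ and $\mu$, such that for all $K,p\ge1$,*

$$\mathsf E\Delta_p\le4\tau_K(m)+C^K\|m\|^2/p.$$

*In particular, $\mathsf E\Delta_p\to0$ as $p\to\infty$.*

*(ii) Every $U\in\mathcal A_1$ satisfies*

$$R(U)\ge\sum_{l\ge1}\frac{\|m^{(l)}\|^2}{1+p\rho^{2l}/(1-\rho^2)}.$$

**Remark 2**. Both bounds change behaviour at a degree of order $\log p$. For a non-constant polynomial $m$ they give $\mathsf E\Delta_p\asymp1/p$. They also show that $\mathsf E\Delta_p=O(p^{-c})$ for some $c>0$ if and only if $\|m^{(l)}\|$ decays geometrically. To see this, take $K$ a small multiple of $\log p$ in (i), and $p=\lceil\rho^{-2l}\rceil$ in (ii).

## 3.2 *Asymptotic theory for the feasible forecast*

The next condition governs the time series.

**A3**. *The process $\{(Y_t,f_t)\}$ is strictly stationary and $\sup|m|\le L$. The maximal correlations between $f_0$ and $f_j$, $j\ge1$, have sum at most $C_0$. Given $\{f_s:s\le t\}$ and $\{\varepsilon_s:s<t\}$, the error $\varepsilon_t$ has mean zero and fourth moment at most $C_0$.*

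**Remark 3**. For jointly Gaussian factors the maximal correlation is the operator norm of $\mathsf E(f_0f_j^\intercal)$ (Janson, 1997, Chapter 10). Stable Gaussian vector autoregressions are therefore covered. The errors may be conditionally heteroscedastic.

**Theorem 2**. *Under A1–A3 there is $c_0>0$, depending only on $r$ and $\mu$, with the following property. If $n,p\to\infty$ and $1\le K\le\min\{\sqrt n,\,c_0\log p\}$, then*

$$R(\hat U)=O_P\Big(\tau_K(m)+\frac{(K\log n)^{r/2}}n+p^{-1/5}\Big),\tag{3.1}$$

*uniformly over the functions and processes that satisfy A3 with given $L$ and $C_0$.*

**Remark 4**. The first two terms are the risk bound of the degree-$K$ Hermite estimator based on the true factors (Lemma 2). No lower bound on the marginal signals or on the eigenvalues of $\Lambda$ is assumed, and there is no upper limit on $p$.

If $\tau_K(m)$ decays geometrically, as it does for any trigonometric polynomial, take $K$ a large multiple of $\log n$. Then $R(\hat U)=O_P\{(\log n)^r/n\}$ once $p$ exceeds a sufficiently large power of $n$.

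## 3.3 *The minimax rate*

For $\gamma,L>0$, define

$$\mathcal W(\gamma,L)=\Big\{m:\ \sup|m|\le L,\ \sum_{l\geq1}l^\gamma\|m^{(l)}\|^2\le L^2\Big\},\qquad K_n=\Big\{\frac n{(\log n)^{r/2}}\Big\}^{2/(2\gamma+r)}.$$

For integer $\gamma$, the sum is finite exactly when the weak derivatives of $m$ up to order $\gamma$ lie in $L^2(\phi)$.

**Theorem 3**. *Assume A1–A3. Below, $c>0$ does not depend on $n$, $p$ or $d$.*

*(i) Let $2\gamma+r\ge4$ and $K=\lfloor\min\{K_n,c_0\log p\}\rfloor$. As $n,p\to\infty$, uniformly over $\mathcal W(\gamma,L)$,*

$$R(\hat U)=O_P\big(K_n^{-\gamma}+(\log p)^{-\gamma}\big).$$

*(ii) Let the $\varepsilon_t$ be independent $\mathsf N(0,\sigma^2)$ variables, independent of the factors, with fixed $\sigma>0$. For large $n$, every estimator $\check m$, even one that uses the factors and the loadings, satisfies*

$$\sup_{m\in\mathcal W(\gamma,L)}\mathsf P\big(\|\check m-m\|^2\ge cK_n^{-\gamma}\big)\ge c.$$

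*The same bound holds for the excess risk of every data-based forecast rule.*

*(iii) For every $p\ge2$ and $1\le d\le p$ there is $m\in\mathcal W(\gamma,L)$ such that, for all loadings with $|b_k|\le\rho$,*

$$\inf_{U\in\mathcal A_d}R(U)\ge c\,(d^2\log p)^{-\gamma}.$$

*Consequently, for fixed $d$ and $2\gamma+r\ge4$, the minimax rate in probability of forecasts in $\mathcal A_d$ is $K_n^{-\gamma}+(\log p)^{-\gamma}$, and MAMAR attains it.*

**Remark 5**. By Lemma 2 and part (ii), $K_n^{-\gamma}$ is the minimax rate when the factors are observed. It is the rate of Stone (1982) with a logarithmic factor due to the unbounded design. Under the conditions of the theorem, model averaging attains it exactly when $\log p\gtrsim K_n$. For $\log p\asymp n^{\delta_0}$ this means

$$\delta_0\ge\frac2{2\gamma+r}.$$

With three factors and two derivatives the threshold is $2/7$. The screening theorem of Chen et al. (2018), in its own setting, restricts $\delta_0$ from above.

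**Remark 6**. For $\gamma\ge1$, the Gaussian Poincaré inequality bounds the excess risk of $\mathsf E(Y_t|Z_t)$ by $\mathsf E|\nabla m(f)|^2$ times the operator norm of $(I_r+\sum_kb_kb_k^\intercal/\sigma_k^2)^{-1}$. This is $O_P(1/p)$. To reach an approximation error $\epsilon$ over $\mathcal W(\gamma,L)$, combining information thus needs $O(1/\epsilon)$ predictors, whereas combining low-dimensional forecasts needs $\log p\asymp\epsilon^{-1/\gamma}$.

# 4 Some extensions

## 4.1 *The next-period forecast*

The risk $R$ uses an independent test point. Fix a process for which the conditional law of $f_{n+1}$ given $\{(Y_t,f_t):t\le n\}$ has a density $\ell_n\phi$. Then (3.1) also holds for $e_n^2=[\hat U(Z_{n+1})-m(f_{n+1})]^2$. Indeed, if $r_n$ is the rate in (3.1), Markov's inequality gives

$$\mathsf P(e_n^2>Ar_n)\le\mathsf P\{R(\hat U)>A_1r_n\}+\mathsf P\{\ell_n(f_{n+1})>A_2\}+A_1A_2/A.$$

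By stationarity, $\ell_n(f_{n+1})$ is a finite random variable whose law does not depend on $n$. It suffices to take $A_1$ and $A_2$ large, and then $A$ large.

## 4.2 *Restricted averaging schemes*

Three examples show what the convergence in Theorem 1 relies on.

*Negative weights are needed.* Let $m(x)=h_1(x_1)+h_2(x_1)$. By (A.1) below, the coefficient of $h_l(x_1)$ in the conditional mean of $w_0+\sum_kw_km_k(Z_k)$ given $f=x$ is $\lambda_l=\sum_kw_kb_{k1}^{2l}$, $l=1,2$. Non-negative weights force $\lambda_2\le\rho^2\lambda_1$. By Bessel's inequality, for every $p$,

$$R\ge(1-\lambda_1)^2+(1-\lambda_2)^2\ge(1-\rho^2)^2/(1+\rho^4).$$

*The loadings must vary.* If $r=1$ and all $b_k=\rho$, then $\lambda_2=\rho^2\lambda_1$ in this example. The same bound then holds for weights of any sign.

*Reduction to principal components can lose consistency.* Let $r=2$ and

$$m(x)=|x|^4-8|x|^2+8=\sqrt{24}\,h_4(x_1)+4h_2(x_1)h_2(x_2)+\sqrt{24}\,h_4(x_2).$$

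This function is rotation invariant and has variance $64$. Every forecast that is additive in an orthogonal rotation of the true factors has excess risk at least $16$. This includes MAMAR applied to error-free standardised principal components. MAMAR applied to the noisy predictors has $\mathsf E\Delta_p\asymp1/p$.

# 5 Conclusion

In the Gaussian factor model, averaging marginal regressions recovers an arbitrary nonlinear regression on the factors. Over bounded Sobolev classes with $2\gamma+r\ge4$, it is rate-optimal among combinations of low-dimensional forecasts, and it matches the factor oracle precisely when $\log p\gtrsim K_n$.

The upper bound for $\hat U$ uses exact standardisation, Gaussianity and independent idiosyncratic errors. Since the weights can be very large, we do not claim robustness to departures from these assumptions. The choice of $K$ depends on $\gamma$, $r$ and $\mu$, and the conditional mean of the response depends on the past only through the factors. Removing these restrictions, and deciding whether Theorem 3(iii) is sharp for growing $d$, are left open.

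# Appendix A: Technical lemmas

Constants $c,C$ may change from line to line and do not depend on $n$, $p$, $K$ or $m$. Let $\mathcal P_K$ be the polynomials on $\mathbb R^r$ of degree at most $K$.

The Hermite generating function gives, for $|b|<1$ and $u\sim\mathsf N(0,1)$,

$$H_{l,b}(x):=\mathsf E\,h_l\big(b^\intercal x+\sqrt{1-|b|^2}\,u\big)=\sum_{|\alpha|=l}(l!/\alpha!)^{1/2}b^\alpha h_\alpha(x),\qquad\|H_{l,b}\|=|b|^l.$$

For $g,m\in L^2(\phi)$, put $G_l(b)=\langle g,H_{l,b}\rangle$ and $M_l(b)=\langle m,H_{l,b}\rangle$. These are homogeneous polynomials of degree $l$ in $b$. Given the loadings,

$$m_k=\sum_{l\ge0}M_l(b_k)h_l,\qquad\mathsf E[m_k(Z_k)|f]=\sum_{l\ge0}M_l(b_k)H_{l,b_k}(f).\tag{A.1}$$

Define $B_{g,m}(b)=\sum_{l\ge0}G_l(b)M_l(b)$.

Let $\Pi_K(x)=\sum_{|\alpha|\le K}h_\alpha(x)^2$. Mehler's formula states that, for $0<s<1$,

$$\sum_\alpha s^{|\alpha|}h_\alpha(x)^2=(1-s^2)^{-r/2}\exp\{s|x|^2/(1+s)\}.$$

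The choices $s=K/(K+1)$ and $s=1/7$ yield

$$\Pi_K(x)\le CK^{r/2}e^{|x|^2/2},\qquad\Pi_K(x)\le C7^Ke^{|x|^2/8}.\tag{A.2}$$

We write $\Xi(z)=\sum_{l\le K}h_l(z)^2$ for the one-dimensional version of $\Pi_K$.

**Lemma 1**. *Under A2 there is $C_1>1$, depending only on $r$ and $\mu$, such that for all $g,m\in L^2(\phi)$ and $K\ge1$,*

$$|\langle g,m\rangle|\le2\|g\|\,\tau_K(m)^{1/2}+C_1^K\|B_{g,m}\|_\mu.$$

**Proof.** *Step 1: products of polynomials.* For a homogeneous polynomial $P(b)=\sum_{|\alpha|=j}c_\alpha b^\alpha$, let $[P]^2=\sum_\alpha c_\alpha^2\alpha!/j!$. Bombieri's inequality (Beauzamy et al., 1990) states that homogeneous $P,Q$ of degrees $i,j$ satisfy

$$[P][Q]\le\binom{i+j}i^{1/2}[PQ].$$

In our notation $[G_l]=\|g^{(l)}\|$ and $[M_l]=\|m^{(l)}\|$. The Hermite component of degree $j$ of $P$ has squared norm $j![P]^2$. With $\bar r=\max(r,2)$, it follows that

$$j![P]^2\le\mathsf EP(f)^2\le\sup_{|e|=1}P(e)^2\prod_{i=0}^{j-1}(r+2i)\le j!\,\bar r^{\,j}\sup_{|e|=1}P(e)^2.$$

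Taking $P=G_lM_l$ gives

$$\|g^{(l)}\|\|m^{(l)}\|\le(2\bar r)^l\sup_{e\in\mathbb R^r,\,|e|=1}|G_l(e)M_l(e)|.\tag{A.3}$$

*Step 2: propagation of smallness.* We claim that there is $\theta\in(0,1)$ such that every holomorphic $H$ on the unit ball of $\mathbb C^r$ with $|H|\le1$ satisfies

$$|H(\zeta e)|\le C\|H\|_\mu^\theta\qquad(e\in\mathbb R^r,\ |e|=1,\ \zeta\in\mathbb C,\ |\zeta|\le1/2).\tag{A.4}$$

Let $\epsilon=\sup_{\mathcal B}|H|$. By Cauchy's estimates, $H$ is uniformly Lipschitz on $\mathcal B$. So $|H|\ge\epsilon/2$ on a subset of $\mathcal B$ of volume at least $c\epsilon^r$, and $\epsilon\le C\|H\|_\mu^{2/(r+2)}$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Suppose a holomorphic function on the unit disc is bounded by $1$, and by $\epsilon$ on a subinterval of $[-\rho',\rho']$ of length at least $\eta$, where $\rho'<1$. Then it is bounded by $\epsilon^{\theta_0}$ on $|\zeta|\le\rho'$, where $\theta_0\in(0,1)$ depends only on $\eta$ and $\rho'$.

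Take $\rho'=\max(\rho,1/2)$ and a real $x$ with $|x|\le1/2$. Write a complex line through $x$ and the centre of $\mathcal B$ as $\zeta\mapsto y+\zeta\sqrt{1-|y|^2}\,e'$, with real $y\perp e'$ and $|e'|=1$. This maps the unit disc into the unit ball. Both $x$ and a diameter of $\mathcal B$ are images of points of $[-\rho',\rho']$. Hence $|H(x)|\le\epsilon^{\theta_0}$. A second application, to $\zeta\mapsto H(\zeta e)$ and the interval $[-1/2,1/2]$, proves (A.4).

*Step 3: conclusion.* Put

$$Q=\sum_{l\le K}\|g^{(l)}\|\|m^{(l)}\|,\qquad T=\|g\|\tau_K(m)^{1/2}.$$

Then $|\langle g,m\rangle|\le Q+T$, so the lemma holds if $Q\le T$. Suppose $Q>T$.

For complex $b$, the Cauchy–Schwarz inequality gives $|G_l(b)|\le\|g^{(l)}\||b|^l$, and likewise for $M_l$. So $B_{g,m}$ is holomorphic on the unit ball and bounded there by $Q+T\le2Q$. The coefficient of $\zeta^{2l}$ in $B_{g,m}(\zeta e)$ is $G_l(e)M_l(e)$. Cauchy's formula on $|\zeta|=1/2$, with (A.3) and (A.4), gives

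$$Q\le C(K+1)(8\bar r)^K(2Q)^{1-\theta}\|B_{g,m}\|_\mu^\theta.$$

Solving for $Q$ yields $2Q\le C_1^K\|B_{g,m}\|_\mu$. ∎

The remaining lemmas assume A1–A3 and $1\le K\le\sqrt n$. Let $\mathcal F=\sigma\{(Y_t,f_t):1\le t\le n\}$ and $\bar m=\sum_{l\le K}m^{(l)}$. Define the infeasible series estimators

$$\tilde m_i=\sum_{|\alpha|\le K}\Big\{\frac1N\sum_{t\in I_i}Y_th_\alpha(f_t)\Big\}h_\alpha,\qquad i=1,2.$$

They satisfy $\langle\tilde m_i,q\rangle=N^{-1}\sum_{t\in I_i}Y_tq(f_t)$ for $q\in\mathcal P_K$.

**Lemma 2**. *For $i=1,2$, $\|\tilde m_i-\bar m\|^2=O_P\{(K\log n)^{r/2}/n\}$.*

**Proof.** Let $D=\{|x|^2\le8\log n\}$, so that $\mathsf P(f_t\notin D)\le Cn^{-2}$. With probability $1-O(1/n)$, replacing $Y_t$ by $Y_t1_D(f_t)$ leaves $\tilde m_i$ unchanged. The modified estimator has as its mean the projection of $m1_D$ on $\mathcal P_K$, which is within $C/n$ of $\bar m$.

Each of its coefficients has variance at most $CN^{-1}\int_Dh_\alpha^2\phi$. Indeed, the terms involving $\varepsilon_t$ are martingale differences, and those involving $m(f_t)$ have summable correlations by A3. By (A.2), the variances sum to at most $CN^{-1}\int_D\Pi_K\phi\le C(K\log n)^{r/2}/n$. ∎

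For $i=3,4$, let $f^a=\sum_{t\in I_i}a_tf_t$. Let $\nu_i$ be its law under $a\sim\pi_i$, given $\mathcal F$, identified with its density when it has one.

**Lemma 3**. *For each $\epsilon>0$ there is $A<\infty$ such that, for large $n$, the following hold on an event in $\mathcal F$ of probability at least $1-\epsilon$. For $i=3,4$ and all $q\in\mathcal P_K$,*

$$\nu_i(x)\le Ce^{-|x|^2/4},\qquad A^{-1}\|q\|\le\|q\|_{\nu_i}\le A\|q\|,$$

$$\big|\langle\bar m,q\rangle_{\nu_i}-\langle\bar m,q\rangle\big|\le A\{n^{-1/2}+\tau_K(m)^{1/2}\}\|q\|.$$

**Proof.** Let $\Sigma_i=N^{-1}\sum_{t\in I_i}f_tf_t^\intercal$. By A3, $\Sigma_i-I_r=O_P(n^{-1/2})$. We work on the event where both differences have operator norm at most $A_0n^{-1/2}$, with $A_0$ large. The density of $r$ coordinates of a uniform unit vector gives

$$\nu_i(x)=\frac{1+O(N^{-1})}{(2\pi)^{r/2}(\det\Sigma_i)^{1/2}}\Big(1-\frac{x^\intercal\Sigma_i^{-1}x}N\Big)_+^{(N-r-2)/2}.$$

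The first claim follows from $1-y\le e^{-y}$.

Let $D=\{|x|^2\le48\sqrt n\}$. Expanding the logarithm shows that, on $D$,

$$|\log(\nu_i/\phi)|\le A_1(1+|x|^2)n^{-1/2},$$

where $A_1$ depends on $A_0$. Hence on $D$ the ratio $\nu_i/\phi$ is bounded above and away from zero, and $|\nu_i/\phi-1|\le A_2(1+|x|^2)n^{-1/2}$. Outside $D$, the bound $q^2\le\|q\|^2\Pi_K$ and (A.2) give

$$\int_{D^c}q^2(\phi+\nu_i)\le C7^Ke^{-3\sqrt n}\|q\|^2\le Ce^{-\sqrt n}\|q\|^2.$$

This proves the equivalence of norms. It also bounds the difference of inner products by

$$A_2n^{-1/2}\big\|(1+|x|^2)\bar m1_D\big\|\|q\|+Ce^{-\sqrt n}\|\bar m\|\|q\|.$$

The last claim follows from $|\bar m|\le L+|m-\bar m|$, since $(1+|x|^2)n^{-1/2}\le49$ on $D$. ∎

Define the random polynomial $\xi=\sum_{l\le K}\hat c_{1l}H_{l,b_1}$ and the kernels

$$\kappa(x,x')=\mathsf E[\xi(x)\xi(x')|\mathcal F],\qquad\hat\kappa(z,z')=\frac1p\sum_{k=1}^p\hat m_k(z_k)\hat m_k(z_k').$$

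For $\psi\in L^2(\pi_3)$, put

$$U_\psi(z)=\int\hat\kappa(z,Z^a)\psi(a)\,d\pi_3(a),\qquad q_\psi(x)=\int\kappa(x,f^a)\psi(a)\,d\pi_3(a).$$

Then $U_\psi$ is a weighted sum of the $\hat m_k$, and $q_\psi\in\mathcal P_K$. In norms and inner products under $\pi_4$, functions of $z$ are evaluated at $Z^a$ and functions of $x$ at $f^a$.

**Lemma 4**. *There is a random variable $\delta=O_P(49^Kp^{-1/2})$ such that, simultaneously for all $\psi$, each of*

$$\big\{\mathsf E_0[U_\psi(Z)-q_\psi(f)]^2\big\}^{1/2},\qquad\|U_\psi-q_\psi\|_{\pi_4},\qquad\Big|\frac1N\sum_{t\in I_2}Y_tU_\psi(Z_t)-\langle\tilde m_2,q_\psi\rangle\Big|$$

*is at most $\delta\|\psi\|_{\pi_3}$.*

**Proof.** Condition on $\mathcal F$. Let $(x',z')=(f^a,Z^a)$ for a fixed unit vector $a$ on $I_3$. Let $(x,z)$ be one of the following: the fresh copy with $f=x$ fixed, the pair given by a fixed unit vector on $I_4$, or $(f_t,Z_t)$ with $t\in I_2$. In each case

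$$z_k=b_k^\intercal x+\sigma_ku_k,\qquad z_k'=b_k^\intercal x'+\sigma_ku_k',$$

where $u_k,u_k'$ are independent standard normal variables, independent of $b_k$ and of $\hat c_k=(\hat c_{kl})_{l\le K}$. The summands of $\hat\kappa(z,z')$ are therefore conditionally independent and identically distributed, with mean $\kappa(x,x')$.

We have $\hat m_k(z_k)^2\le|\hat c_k|^2\Xi(z_k)$ and $z_k^2\le|x|^2+u_k^2$. With $\Gamma=\mathsf E(|\hat c_1|^4|\mathcal F)$, (A.2) gives

$$\mathsf E\big[\{\hat\kappa(z,z')-\kappa(x,x')\}^2\big|\mathcal F\big]\le C49^K\Gamma p^{-1}e^{(|x|^2+|x'|^2)/8}.\tag{A.5}$$

By Jensen's inequality, A3 and (A.2), $\mathsf E\Gamma\le\mathsf E[Y_1^4\Xi(Z_{11})^2]\le C49^K$.

Integrate $(\hat\kappa-\kappa)^2$ against $\pi_3$ in the second argument. In the first argument, integrate it against each of $\mathsf E_0$, $\pi_4$ and the measure with mass $Y_t^2/N$ at $t\in I_2$. Let $\delta^2$ be the sum of these three integrals. The stated bounds follow from the Cauchy–Schwarz inequality. On the event of Lemma 3, (A.5) gives

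$$\mathsf E(\delta^2|\mathcal F)\le C49^K\Gamma p^{-1}\Big(1+\frac1N\sum_{t\in I_2}Y_t^2e^{|f_t|^2/8}\Big).$$

The last factor has bounded mean, so $\delta^2=O_P(49^{2K}/p)$. ∎

# Appendix B: Proofs of the main results

**Proof of Theorem 1.** (i) Define $\mathcal S:L^2(\mu)\to L^2(\phi)$ by

$$\mathcal Sw=\int w(b)\sum_lM_l(b)H_{l,b}\,d\mu(b).$$

This operator is bounded, and $\mathcal S^*g=B_{g,m}$. The set

$$\big\{\mathcal Sw+e:\ \|w\|_\mu\le C_1^K,\ \|e\|\le2\tau_K(m)^{1/2}\big\}$$

is convex and weakly compact. Its support function is the right side of the inequality in Lemma 1, so by the separation theorem it contains $m$. Fix a corresponding function $w$ and set $w_k=w(b_k)/p$.

Given $f$, and with the loadings random, the variables $w(b_k)m_k(Z_k)$ are independent and identically distributed. By (A.1), their mean is $(\mathcal Sw)(f)$. Their unconditional second moment is at most $\|w\|_\mu^2\|m\|^2$. Thus

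$$\mathsf E\Delta_p\le\|m-\mathcal Sw\|^2+\|w\|_\mu^2\|m\|^2/p\le4\tau_K(m)+C_1^{2K}\|m\|^2/p.$$

(ii) Expand $U(Z)=\sum_{k,l}a_{kl}h_l(Z_k)$. Components of different degrees are orthogonal. The contribution of degree $l\ge1$ to $R(U)$ is

$$\Big\|m^{(l)}-\sum_ka_{kl}H_{l,b_k}\Big\|^2+\sum_ka_{kl}^2(1-|b_k|^{2l}).$$

Let $y=\|\sum_ka_{kl}H_{l,b_k}\|$ and $s=p\rho^{2l}/(1-\rho^2)$. Since $y^2\le p\rho^{2l}\sum_ka_{kl}^2$, the contribution is at least

$$(\|m^{(l)}\|-y)^2+y^2/s\ge\|m^{(l)}\|^2/(1+s).$$

Summing over $l$ completes the proof. ∎

**Proof of Theorem 2.** Take $c_0=1/\{40\log(49C_1)\}$, so that $(49C_1)^K\le p^{1/40}$, and put $\lambda=p^{-1/2}$. By Lemma 4, $\delta\le\sqrt\lambda\,p^{-1/10}$ with probability tending to one. We work on the intersection of this event with that of Lemma 3. Constants $C$ may now depend on $A$.

*Step 1: a variational form of the estimator.* Let $\hat\psi$ minimise the strictly convex and coercive criterion

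$$\|U_\psi\|_{\pi_4}^2-\frac2N\sum_{t\in I_2}Y_tU_\psi(Z_t)+\lambda\|\psi\|_{\pi_3}^2.\tag{B.1}$$

The weights of $U_{\hat\psi}$ are $w=p^{-1}\int\hat{\mathcal M}(Z^a)\hat\psi(a)\,d\pi_3(a)$. The first-order condition is

$$\lambda p\,\hat\psi(a)=\hat{\mathcal M}(Z^a)^\intercal(\hat v-\hat\Lambda_4w).$$

Multiplying by $\hat{\mathcal M}(Z^a)$ and integrating against $\pi_3$ gives $\lambda p^2w=\hat\Lambda_3(\hat v-\hat\Lambda_4w)$. So $w=\hat w$ and $U_{\hat\psi}=\hat U$.

*Step 2: a combination that reproduces $\tilde m_1$.* Let $\mathcal K$ be the non-negative definite operator on $\mathcal P_K\subset L^2(\phi)$ with kernel $\kappa$. For $l\le K$,

$$\mathsf E(\hat c_{1l}|\mathcal F,b_1)=\langle\tilde m_1,H_{l,b_1}\rangle.$$

Thus each estimated marginal regression is conditionally unbiased for the marginal regression of $\tilde m_1$. For $g\in\mathcal P_K$, Jensen's inequality and Lemma 1 give

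$$\langle g,\mathcal Kg\rangle=\mathsf E\Big[\Big\{\sum_{l\le K}\hat c_{1l}G_l(b_1)\Big\}^2\Big|\mathcal F\Big]\ge\|B_{g,\tilde m_1}\|_\mu^2\ge C_1^{-2K}\langle g,\tilde m_1\rangle^2.$$

Here we used that $\tau_K(\tilde m_1)=0$ and that the constant in Lemma 1 does not depend on the function, so the lemma applies to the random $\tilde m_1$.

It follows that $\tilde m_1=\mathcal K^{1/2}e$ for some $e\in\mathcal P_K$ with $\|e\|\le C_1^K$. Put $g_*=(\mathcal K+p^{-1/4})^{-1}\tilde m_1$. By the spectral theorem,

$$\|g_*\|\le C_1^Kp^{1/8},\qquad\|\mathcal Kg_*-\tilde m_1\|=p^{-1/4}\|g_*\|\le p^{-1/10}.$$

By the equivalence of norms in Lemma 3, there is $\tilde g\in\mathcal P_K$ with $\langle\tilde g,q\rangle_{\nu_3}=\langle g_*,q\rangle$ for all $q\in\mathcal P_K$, and $\|\tilde g\|_{\nu_3}\le A\|g_*\|$. Set $\psi_*(a)=\tilde g(f^a)$. Since $\kappa(x,\cdot)\in\mathcal P_K$, we have $q_{\psi_*}=\mathcal Kg_*$. Therefore

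$$\|q_{\psi_*}-\tilde m_1\|+\sqrt\lambda\,\|\psi_*\|_{\pi_3}\le Cp^{-1/10}.\tag{B.2}$$

*Step 3: comparison of $\hat\psi$ with $\psi_*$.* Define

$$\mathcal N(\psi)^2=\|U_\psi\|_{\pi_4}^2+\lambda\|\psi\|_{\pi_3}^2,$$

$$\eta=\|\tilde m_1-\bar m\|+\|\tilde m_2-\bar m\|+\tau_K(m)^{1/2}+n^{-1/2}+p^{-1/10}.$$

Lemmas 3 and 4 give, for every $\psi$,

$$\|q_\psi\|\le A\big(\|U_\psi\|_{\pi_4}+\delta\|\psi\|_{\pi_3}\big)\le C\mathcal N(\psi).\tag{B.3}$$

Let $\ell(\psi)=N^{-1}\sum_{t\in I_2}Y_tU_\psi(Z_t)-\langle\bar m,U_\psi\rangle_{\pi_4}$. The same lemmas and (B.3) give

$$|\ell(\psi)|\le\big|\langle\tilde m_2,q_\psi\rangle-\langle\bar m,q_\psi\rangle_{\nu_4}\big|+C\delta\|\psi\|_{\pi_3}\le C\eta\,\mathcal N(\psi).$$

Together with (B.2), they also give $\|U_{\psi_*}-\bar m\|_{\pi_4}\le C\eta$.

Put $\chi=\hat\psi-\psi_*$. The first-order condition of (B.1) in the direction $\chi$ reads

$$\mathcal N(\chi)^2=\ell(\chi)-\langle U_{\psi_*}-\bar m,U_\chi\rangle_{\pi_4}-\lambda\langle\psi_*,\chi\rangle_{\pi_3}.$$

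Each term on the right is at most $C\eta\,\mathcal N(\chi)$ in absolute value, so $\mathcal N(\chi)\le C\eta$. By Lemma 4, (B.2) and (B.3),

$$R(\hat U)^{1/2}\le\|q_{\psi_*}-m\|+\|q_\chi\|+\delta\big(\|\psi_*\|_{\pi_3}+\|\chi\|_{\pi_3}\big)\le C\eta.$$

Lemma 2 now gives (3.1). All bounds depend on $m$ and the process only through $L$ and $C_0$, which proves uniformity. ∎

**Proof of Theorem 3.** (i) The condition $2\gamma+r\ge4$ gives $K_n\le\sqrt n$ for large $n$. Also $\tau_K(m)\le L^2K^{-\gamma}$ and $(K_n\log n)^{r/2}/n=K_n^{-\gamma}$. The result follows from Theorem 2.

(ii) Put $s=K_n^{-1/2}$ and $c_1=2\gamma/(2\gamma+r)$. Let $x_1,\ldots,x_J$ be the points of $s\mathbb Z^r$ with $|x_j|^2\le c_1\log n$. Then $J\asymp(\log n)^{r/2}s^{-r}=ns^{2\gamma}$. Fix a non-zero smooth function $\chi$ with support in $(-1/2,1/2)^r$. For $v\in\{0,1\}^J$ and a small constant $\epsilon$, set

$$m_v(x)=\epsilon\sum_{j=1}^Jv_j\{ns^r\phi(x_j)\}^{-1/2}\chi\{(x-x_j)/s\}.$$

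The summands have disjoint supports, and $\phi\asymp\phi(x_j)$ on the $j$-th because $s\sqrt{\log n}\to0$. Hence

$$\|m_v-m_{v'}\|^2\asymp\epsilon^2n^{-1}\sum_j|v_j-v_j'|.$$

We check that $m_v\in\mathcal W(\gamma,L)$. Since $ns^r\ge n^{c_1}$ and $\phi(x_j)\ge cn^{-c_1/2}$, we have $\sup|m_v|\to0$ uniformly in $v$. Fix an integer $i\ge\gamma$. The identity $\int|\nabla^ig|^2\phi=\sum_ll(l-1)\cdots(l-i+1)\|g^{(l)}\|^2$ gives

$$\sum_ll^i\|m_v^{(l)}\|^2\le C\epsilon^2s^{-2i}J/n.$$

Hölder's inequality then gives $\sum_ll^\gamma\|m_v^{(l)}\|^2\le C\epsilon^2s^{-2\gamma}J/n\le C\epsilon^2$, which is at most $L^2$ for small $\epsilon$.

The joint law of the factors, loadings and predictors does not depend on $v$. So the Kullback–Leibler divergence between the experiments for $v$ and $0$ is $n\|m_v\|^2/(2\sigma^2)\le C\epsilon^2J$. The Varshamov–Gilbert bound supplies at least $2^{J/8}$ vectors whose Hamming distances from each other and from $0$ are at least $J/8$. The corresponding functions have squared distances at least $c\epsilon^2K_n^{-\gamma}$. For small $\epsilon$, the divergences are below one tenth of the logarithm of their number. Fano's inequality (Tsybakov, 2009, Theorem 2.5) proves the claim for $\check m$.

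For a forecast rule $U$, apply this to $\check m(x)=\mathsf E_0[U(Z)|f=x]$ and use $R(U)\ge\|\check m-m\|^2$.

(iii) Let $X$ be the first coordinate of the fresh factor $f$, and let $u_k$ be the fresh idiosyncratic errors. Put $\beta_k=b_{k1}/\sigma_k$ and $\vartheta=\rho^2/(1-\rho^2)$, so that $\beta_k^2\le\vartheta$. For real $\omega$ and $y$, define

$$V_k=e^{\mathrm iy\beta_ku_k+y^2\beta_k^2/2},\qquad W_0=e^{\mathrm i(\omega-y)X-\omega y+y^2/2},\qquad W=W_0\sum_{|T|\le d}\prod_{k\in T}(V_k-1).$$

We claim that $\mathsf E_0(W|Z_S)=\mathsf E_0(e^{\mathrm i\omega X}|Z_S)$ whenever $|S|\le d$.

Since $\mathsf E_0V_k=1$, terms with $T\not\subset S$ have conditional mean zero. The remaining terms sum to

$$W_0\prod_{k\in S}V_k=e^{-\omega^2/2}e^{\mathrm i\zeta+\mathsf{var}(\zeta)/2},\qquad\zeta=\omega X-y\Big(X-\sum_{k\in S}\beta_ku_k\Big).$$

The variable in parentheses is uncorrelated with $Z_S$, so $\zeta$ and $\omega X$ have the same conditional mean $\zeta_S$ given $Z_S$. For jointly Gaussian variables,

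$$\mathsf E_0\big[e^{\mathrm i\zeta+\mathsf{var}(\zeta)/2}\big|Z_S\big]=e^{\mathrm i\zeta_S+\mathsf{var}(\zeta_S)/2}.$$

This does not depend on $y$, and $y=0$ proves the claim.

Consequently $\mathsf E_0[U(Z)e^{\mathrm i\omega X}]=\mathsf E_0[U(Z)W]$ for all $U\in\mathcal A_d$. The products in $W$ are orthogonal, there are at most $(p+1)^d$ of them, and $\mathsf E_0|V_k-1|^2=e^{y^2\beta_k^2}-1$. Thus

$$\mathsf E_0|W|^2\le(p+1)^d\exp\{-2\omega y+(1+d\vartheta)y^2\}.$$

Choose $y=\omega/(1+d\vartheta)$ and $\omega>0$ with $\omega^2=(1+d\vartheta)\{d\log(p+1)+3\}$. Then $\mathsf E_0|W|^2\le e^{-3}<1/16$.

Take $m(x)=a_0\cos(\omega x_1)$. The Hermite expansion of $e^{\mathrm i\omega x_1}$ gives $\|m^{(l)}\|^2\le a_0^2e^{-\omega^2}\omega^{2l}/l!$. Moments of the Poisson law then give $\sum_ll^\gamma\|m^{(l)}\|^2\le Ca_0^2\omega^{2\gamma}$. So $m\in\mathcal W(\gamma,L)$ for $a_0=c\omega^{-\gamma}$ with small $c$.

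Finally, $\|m\|^2\ge a_0^2/2$. With $t^2=\mathsf E_0U(Z)^2$, $t\geq0$, we have $|\mathsf E_0[U(Z)m(f)]|\le a_0t/4$. Hence

$$R(U)\ge a_0^2/2-a_0t/2+t^2\ge7a_0^2/16\ge c\,(d^2\log p)^{-\gamma}.$$

This completes the proof. ∎
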